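\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\prox}{prox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defin}{Definition}[section]

\title{Dependent Sampling and Update Frequencies in Proximal Variance-Reduced Stochastic Gradient Methods}
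\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morin and Giselsson proved linear convergence of a general proximal variance-reduced gradient method under independent sampling.
We extend their theorem to indices generated by an arbitrary irreducible Markov chain, without modifying the method.
The chain may be periodic and non-reversible, and it enters through an averaged mixing time $\tau$.
For L-SVRG and related methods with update frequency $\eta$ and condition number $\kappa$, the iteration complexity is $\cO((\eta^{-1}+\kappa\min\{\tau,\eta^{-1}\})\log\frac1\epsilon)$.
For proximal SAGA on $n$ functions, with a uniform stationary distribution and hitting time $H$, it is $\cO((H+\tau\kappa)\log\frac1\epsilon)$ whenever $\tau H\le n^2$.
Earlier guarantees for SAGA along a Markov chain contain the product $n\kappa$.
One-dimensional least squares problems show that both bounds are sharp in the worst case, up to absolute constants.
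\end{abstract}

\section{Introduction}
Many estimation problems ask for the minimizer of a regularized average of $n$ smooth convex functions, with $n$ so large that only a few gradients can be afforded per iteration.
Variance-reduced methods such as SVRG \cite{svrg}, SAGA \cite{saga} and L-SVRG \cite{hofmann,lsvrg} converge linearly in this situation by correcting each sampled gradient with stored ones.

Morin and Giselsson \cite{mg} analyzed these methods through one template, PVRSG.
In it, function $i$ is sampled with probability $p_i$ and its stored gradient is replaced with frequency $\eta_i$.
Let $L_i$ be the smoothness constants, $\mu$ the strong convexity constant and $\kappa=\max_i L_i/(np_i\mu)$.
Their main result \cite[Theorem 4.1]{mg} gives a rate $(1-\rho)^k$ with $\rho$ of order $\min\{1/\kappa,\min_i\eta_i\}$.
Like the general analyses in \cite{qian,murana}, it requires fresh randomness in every iteration.
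This rules out a model that is passed between neighbors in a network, and any data stream with temporal correlation.
The gradient estimate is then biased, and the first step of the proof is lost.

Much of the work on Markov sampling concerns methods without gradient memory \cite{sun,even,bez}, which converge linearly to the solution only if the noise vanishes there.
For methods with memory, two approaches have been used.
Hendrikx \cite{hendrikx} restores approximate independence by letting the chain mix between gradient steps, which multiplies the whole iteration count by a mixing time.
The other approach regards the stored gradients as delayed.
Even \cite{even} obtains in this way a rate for SAG governed by the hitting time.
The work closest to ours is that of Zhu, Heath and Mitra \cite{zhu}, who prove high-probability linear rates for SAG and SAGA, without a proximal term, under Markov sampling.
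Their complexity is $\kappa$ times a bound on the age of the stored gradients.
It is therefore at least of order $n\kappa$ however fast the chain mixes, which is the cost of gradient descent.

We show that the additive complexity of variance reduction survives dependence.
Our first theorem treats PVRSG along any irreducible chain, with importance weights and a proximal term.
It contains \cite[Theorem 4.1]{mg} up to absolute constants.
For L-SVRG we determine the order of the worst-case rate as a function of the mixing time $\tau$, the update frequency and the condition number.
Our second theorem treats SAGA, where the chain also drives the memory.
On a regular expander graph it replaces $n\kappa$ by $n+\kappa\log n$.
We do not optimize absolute constants, and for independent sampling those of \cite{mg} are better.
The theorem for SAGA assumes a uniform stationary distribution, and we prove its sharpness only for $\tau\le\sqrt n$.

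Several of our tools are classical.
Removing Markov bias with a Poisson equation is standard in stochastic approximation \cite{bmp}, and the link between that equation and hitting times can be found in \cite{af}.
We also use Moreau envelopes as Lyapunov terms \cite{dd}, tangent lower models \cite{mairal}, Garsia's argument for increasing processes \cite{garsia}, and a dual Lyapunov term of the kind in \cite{hofmann,mg}.
What we add are two Lyapunov functions that measure the sampling error against a moving point near the iterate instead of against the solution.
This keeps the admissible step-size independent of $\mu$.

\section{Preliminaries}
We work in $\R^d$ with the Euclidean norm.
A convex function $f$ is \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. It then satisfies \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
\tfrac1{2L}\norm{\nabla f(v)-\nabla f(x)}^2\le f(v)-f(x)-\ip{\nabla f(x)}{v-x}\le\tfrac L2\norm{v-x}^2 .
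\end{equation}
For closed, convex and proper $g$, the minimizer of $g+\frac12\norm{\cdot-z}^2$ is denoted by $\prox_g(z)$. The map $\prox_g$ is non-expansive.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, whose value may change from line to line.
Inequalities and absolute values of matrices are entrywise, and so is the square $a^2$ of a vector $a\in\R^n$.

Let $P$ be an irreducible transition matrix on $\{1,\dots,n\}$ with stationary distribution $p$, and let $\Pi$ be the matrix whose rows all equal $p$.
A bar denotes a $p$-average, $\bar a=\sum_ip_ia_i$.
An \emph{averaging matrix} is a stochastic matrix $K$ with $pK=p$.

\begin{defin}[Chain Parameters]
The mixing time $\tau$ is the smallest integer $t\ge2$ such that
\[
A_t:=\tfrac1t\textstyle\sum_{j\ge0}(1-\frac1t)^jP^j\ \ge\ \tfrac12\Pi .
\]
The dependence coefficient is $\sigma=\max_{i,j}(1-P_{ij}/p_j)\in[0,1]$.
The expected number of steps, at least one, needed to reach $i$ from $j$ is $H_i(j)$, and the hitting time is $H=\max_{i,j}H_i(j)$.
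\end{defin}

Independent sampling, $P=\Pi$, has $\tau=2$ and $\sigma=0$.
If $P^t\ge\frac34\Pi$, then $\tau\le3t$ because $(1-\frac1{3t})^t\ge\frac23$.
Thus $\tau$ is at most a constant times the separation mixing time, which for reversible chains is comparable to the total variation mixing time \cite{lp}.
Unlike these, $\tau$ is finite for periodic chains.
Indeed, the strong Markov property gives $(1-H/t)(A_t)_{ii}\le(A_t)_{ji}\le(A_t)_{ii}$.
The upper bound and $pA_t=p$ imply $(A_t)_{ii}\ge p_i$, so $\tau\le\lceil2H\rceil$.

\section{Problem and Algorithm}
The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ g(x)+F(x),\qquad F=\tfrac1n\textstyle\sum_{i=1}^nf_i .
\end{equation}

\begin{ass}[Problem Properties]\label{ass:problem}
The function $g$ is closed, convex and proper, each $f_i$ is convex and $L_i$-smooth, and $g+F$ is $\mu$-strongly convex with $0<\mu\le\frac1n\sum_iL_i$.
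\end{ass}

This is implied by \cite[Assumption 3.1]{mg}, where $F$ itself is strongly convex.
We denote the solution by $x^\star$ and add a constant to $g$ so that the optimal value is zero. We set
\[
\cL=\max_i\frac{L_i}{np_i},\qquad\kappa=\frac{\cL}{\mu}.
\]
Averaging $L_i/(np_i)$ with respect to $p$ shows that $\kappa\ge1$.

\medskip\noindent\textbf{Algorithm 1 (PVRSG \cite{mg}).}
Given a step-size $\lambda>0$, a primal point $x^0$ and dual points $y_1^0,\dots,y_n^0$, iteration $k\ge0$ receives $I^k\in\{1,\dots,n\}$ and $U^k\in\{0,1\}^n$ and computes
\begin{align*}
&\text{Primal update:}&x^{k+1}&=\prox_{\lambda g}\Big(x^k-\tfrac{\lambda}{np_{I^k}}\big(\nabla f_{I^k}(x^k)-y^k_{I^k}\big)-\tfrac\lambda n\textstyle\sum_iy_i^k\Big),\\
&\text{Dual update:}&y_i^{k+1}&=(1-U_i^k)\,y_i^k+U_i^k\,\nabla f_i(x^k),\qquad i=1,\dots,n .
\end{align*}
Let $\cF^k$ be the history before iteration $k$.
The following replaces the independence required in \cite{mg}.

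\begin{ass}[Markov Sampling]\label{ass:markov}
The initial state $I^{-1}$ is arbitrary, and $\Pr(I^k=j\mid\cF^k)=P_{I^{k-1}j}$ for all $k\ge0$ and all $j$.
\end{ass}

Assumptions \ref{ass:problem} and \ref{ass:markov} are in force throughout.
Our first theorem also uses the update frequencies of \cite{mg}.

\begin{ass}[Update Frequencies]\label{ass:freq}
There are $\eta_1,\dots,\eta_n>0$ and $\hat\eta\le1$ such that, for all $i$ and $k$,
\[
\E[U_i^k\mid\cF^k]=\eta_i,\qquad\E[U_i^k\mid\cF^k,I^k]\le\hat\eta .
\]
\end{ass}

We write $\eta_{\min}=\min_i\eta_i$.
The second condition always holds with $\hat\eta=1$, so every sampling allowed in \cite{mg} satisfies the assumption.
The named special cases fall into two groups.

\textbf{L-SVRG, IL-SVRG and q-SAGA:}
L-SVRG \cite{lsvrg} replaces all dual variables together with probability $\eta$.
IL-SVRG \cite{mg} tosses a separate $\eta$-coin for each of them.
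In q-SAGA \cite{hofmann}, a uniformly drawn subset of size $q=n\eta$ is replaced.
In all three, the vectors $U^k$ are i.i.d.\ and independent of the index sequence, and we call such updates \emph{decoupled}.
Assumption \ref{ass:freq} holds with $\eta_i=\hat\eta=\eta$.

\textbf{SAGA:}
Here $U_i^k=1$ exactly when $i=I^k$ \cite{saga}.
Then $\E[U_i^k\mid\cF^k]=P_{I^{k-1}i}$, which depends on the state and may be zero, so a separate analysis is needed.

\section{Convergence Analysis}
We say that the algorithm \emph{converges with contraction $\rho$} if
\[
\E\Big[\norm{x^k-x^\star}^2+\textstyle\sum_i\norm{y_i^k-\nabla f_i(x^\star)}^2\Big]\in\cO\big((1-\rho)^k\big).
\]
As in \cite{mg}, the corresponding iteration complexity is $\cO(\rho^{-1}\log\frac1\epsilon)$.
The main results are Theorems \ref{thm:main} and \ref{thm:saga}, and the proofs are collected in the appendices.
We first absorb the step-size and the importance weights into the functions.

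\begin{defin}\label{def:scaled}
Let $\ell=\lambda\cL$, $m=\lambda\mu$ and
\[
\phi_i=\tfrac{\lambda}{np_i}f_i,\qquad b_i^k=\tfrac{\lambda}{np_i}y_i^k,\qquad\Phi=\lambda(g+F),\qquad\delta_i^k=\nabla\phi_i(x^k)-b_i^k,\qquad\xi^k=\delta^k_{I^k}-\bar\delta^k .
\]
When $k$ is fixed we omit it, mark iteration $k+1$ by a superscript $+$, and write $s=I^{k-1}$ and $r=\norm{x^+-x}$.
\end{defin}

Each $\phi_i$ is $\ell$-smooth, $\bar\phi=\lambda F$, and $\Phi\ge0$ is $m$-strongly convex with $m\le\ell$.
The primal update reads $x^+=\prox_{\lambda g}(x-\lambda\nabla F(x)-\xi)$.
Our starting point holds for every realization of the sampling.

\begin{prop}\label{prop:basic}
Let $\ell\le\frac12$, $v\in\operatorname{dom}g$ and $B_i=\phi_i(x)-\phi_i(v)-\ip{b_i}{x-v}$. Then
\begin{equation}\label{eq:basic}
\tfrac12\norm{x^+-v}^2+\Phi(x^+)\le\tfrac12\norm{x-v}^2+\Phi(v)-(B_I-\bar B)+\norm{\xi}^2 .
\end{equation}
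In particular, the choice $v=x$ gives
\begin{equation}\label{eq:descent}
\Phi(x^+)\le\Phi(x)-\tfrac12r^2+\norm\xi^2 .
\end{equation}
\end{prop}
\begin{proof}See Appendix \ref{app:lemmas}.\end{proof}

Dependence causes two difficulties in \eqref{eq:basic}.
The term $B_I-\bar B$ does not have zero mean, and the size of $\xi$ along the chain is no longer a $p$-average.
The next lemma supplies one matrix for each difficulty.

\begin{lem}[Correctors]\label{lem:kernel}
There are matrices $Z$ and $W$ and an averaging matrix $K$ such that $W/(6\tau)$ is an averaging matrix and
\begin{gather}
Z-PZ=P-\Pi,\qquad pZ=0,\qquad|Z|\le W,\qquad|Z|\le6\sigma\tau K,\label{eq:poisson}\\
W\ge\tau A_\tau+2\tau\Pi,\qquad PW\le\big(1-\tfrac1{2\tau}\big)W-\Id+8\Pi .\label{eq:drift}
\end{gather}
\end{lem}
\begin{proof}See Appendix \ref{app:lemmas}.\end{proof}

In SAGA, several visits to $i$ in quick succession refresh the memory hardly more than one visit does.
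The relevant update frequency is therefore not $1/n$ but the number $\theta_i/n$ below.

\begin{lem}[Effective Update Frequencies]\label{lem:theta}
Let $p$ be uniform, $\theta_i=n/\big(\frac1n\sum_jH_i(j)\big)$ and $N_i=\sum_{t=0}^{\tau-1}(P^t)_{ii}$. Then
\[
1-\theta_iZ_{ji}=\frac{\theta_iH_i(j)}n,\qquad\frac nH\le\theta_i\le2,\qquad\theta_iN_i\ge\frac15,\qquad n\le H\le13n\tau .
\]
\end{lem}
\begin{proof}See Appendix \ref{app:lemmas}.\end{proof}

If the memory is refreshed about as fast as the chain mixes, it suffices to treat $\xi$ as a delay error.
The following is a proximal, in-expectation version of the idea in \cite{even,zhu}.

\begin{lem}[Delay Bound]\label{lem:delay}
Let either the updates be decoupled and $\nu=1/\eta_{\min}$, or the method be SAGA with uniform $p$ and $\nu=H$.
If $\lambda\le1/(27\nu\cL)$, the algorithm converges with contraction $\lambda\mu/17$.
\end{lem}
\begin{proof}See Appendix \ref{app:lemmas}.\end{proof}

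The main theorems allow step-sizes governed by mixing instead of by delay.

\begin{thm}[PVRSG Convergence]\label{thm:main}
There are absolute constants $c,c'>0$ with the following property.
Let Assumption \ref{ass:freq} hold and let
\[
\nu=\tau+(\sigma\tau\hat\eta)^2\max\{\tau,1/\eta_{\min}\}.
\]
For every $\lambda\le c/(\nu\cL)$, Algorithm 1 converges with contraction $\rho=c'\min\{\lambda\mu,\eta_{\min}\}$.
\end{thm}
\begin{proof}See Appendix \ref{app:theorems}.\end{proof}

\begin{thm}[PVRSG Convergence -- SAGA Updates]\label{thm:saga}
There are absolute constants $c,c'>0$ with the following property.
Let $p$ be uniform, let each $y_i^0$ be the gradient of $f_i$ at some point, and let
\[
\nu=\min\Big\{H,\ \tau\Big(1+\frac{\tau H}{n^2}\Big)\Big\}.
\]
For every $\lambda\le c/(\nu\cL)$, SAGA converges with contraction $\rho=c'\min\{\lambda\mu,1/H\}$.
\end{thm}
\begin{proof}See Appendix \ref{app:theorems}.\end{proof}

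Neither step-size condition involves $\mu$, and the algorithm uses nothing about the chain except $p$ and an upper bound on $\nu$.

Theorem \ref{thm:main} and the decoupled case of Lemma \ref{lem:delay} also apply when the index is only a function $\iota$ of an irreducible chain on some other finite set, as for non-backtracking walks.
Suppose that this chain has $n'$ states and stationary distribution $\pi$, and let $p$ be the image of $\pi$ under $\iota$.
Give state $j$ the function $n'\pi_jf_{\iota(j)}/(np_{\iota(j)})$, the correspondingly scaled dual variable, and the update indicator $U_{\iota(j)}$.
This changes neither $F$, $\cL$ nor the primal iterates, so the results hold with $\tau$ and $\sigma$ taken from the underlying chain.

\section{Special Cases}
We now evaluate the theorems for particular samplings.
The first case is the setting of \cite[Theorem 4.1]{mg}, whose rate is recovered up to absolute constants.

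\begin{cor}[Independent Sampling]\label{cor:iid}
If the pairs $(I^k,U^k)$ are i.i.d.\ with positive update frequencies, a step-size of order $1/\cL$ gives the iteration complexity $\cO((\eta_{\min}^{-1}+\kappa)\log\frac1\epsilon)$.
\end{cor}

\begin{cor}[L-SVRG, IL-SVRG and q-SAGA]\label{cor:lsvrg}
For every irreducible chain and every $\eta$, a step-size of order $1/(\cL\min\{\tau,\eta^{-1}\})$ gives the iteration complexity
\[
\cO\Big(\big(\eta^{-1}+\kappa\min\{\tau,\eta^{-1}\}\big)\log\tfrac1\epsilon\Big).
\]
\end{cor}

\begin{cor}[SAGA]\label{cor:saga}
In the setting of Theorem \ref{thm:saga}, suppose that $\tau H\lesssim n^2$, which is always the case if $\tau\le\sqrt n$.
A step-size of order $1/(\tau\cL)$ then gives the iteration complexity $\cO((H+\tau\kappa)\log\frac1\epsilon)$.
\end{cor}

The corollaries are proved in Appendix \ref{app:cor}.
Lazy random walks on regular expanders have $H=\cO(n)$ and $\tau=\cO(\log n)$.
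On the three-dimensional torus they have $H=\cO(n)$ and $\tau=\cO(n^{2/3})$ \cite{af,lp}.
The complexity factors of SAGA are then $n+\kappa\log n$ and $n+\kappa n^{2/3}$, where a delay argument gives $n\kappa$.

\section{Sampling Design}
The condition number $\kappa$ is smallest when $p_i\propto L_i$, in which case $\cL=\frac1n\sum_iL_i$.
On a given network a change of $p$ also changes $\tau$, so it is the product $\tau\kappa$ that should be made small.

The update frequency has a role that it lacks under independence.
In Corollary \ref{cor:iid} it does not affect the order of the step-size.
In Corollary \ref{cor:lsvrg}, the step-size grows in proportion to $\eta$ once $\eta>1/\tau$.
Frequent dual updates can thus compensate for slow mixing, at the price of order $1+n\eta$ gradient evaluations per iteration.

\begin{cor}[Computational Complexity]\label{cor:cost}
In the setting of Corollary \ref{cor:lsvrg}, the choice $\eta=1/n$ requires
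\[
\cO\big((n+\kappa\min\{\tau,n\})\log\tfrac1\epsilon\big)
\]
gradient evaluations in expectation. Up to a constant, this choice minimizes the cost given by that corollary.
\end{cor}

For SAGA, unequal smoothness constants can be handled by splitting.
Let $L_{\mathrm{av}}=\frac1n\sum_iL_i$, $n_i=\lceil L_i/L_{\mathrm{av}}\rceil$ and $n'=\sum_in_i\le2n$.
Replace $f_i$ by $n_i$ copies of $n'f_i/(nn_i)$, each with its own dual variable.
The average is still $F$ and every copy is $2L_{\mathrm{av}}$-smooth.
Theorem \ref{thm:saga} then applies, with $\kappa\le2L_{\mathrm{av}}/\mu$, to any irreducible chain on the copies whose stationary distribution is uniform.

\section{Worst-Case Problems}
We test the bounds on the chain that redraws its state uniformly with probability $\gamma$ and otherwise keeps it,
\begin{equation}\label{eq:lazy}
P=(1-\gamma)\Id+\gamma\Pi,\qquad p_i=\tfrac1n,\qquad n\ge2,\qquad0<\gamma\le\tfrac18 .
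\end{equation}
Here $A_t=a\,\Id+(1-a)\Pi$ with $a=1/(1+\gamma(t-1))$, so $\tau=1+\lceil1/\gamma\rceil$. Also, $H=n/\gamma$.

\begin{thm}[Lower Bounds]\label{thm:lower}
Consider the chain \eqref{eq:lazy} and fix $\lambda>0$, $\rho\in(0,1)$ and $L\ge3\mu$.
Suppose that $\E\norm{x^k-x^\star}^2\in\cO((1-\rho)^k)$ for every one-dimensional quadratic problem satisfying Assumption \ref{ass:problem} with $L_i=L$, and for every initialization whose dual variables are gradients at a common point. Then
\[
\rho^{-1}\gtrsim\eta^{-1}+\kappa\min\{\tau,\eta^{-1}\}\quad\text{for L-SVRG with }\eta\le\tfrac12,
\qquad\rho^{-1}\gtrsim H+\tau\kappa\quad\text{for SAGA}.
\]
\end{thm}
\begin{proof}See Appendix \ref{app:theorems}.\end{proof}

Hence no choice of constant step-size improves the order of Corollaries \ref{cor:lsvrg} and \ref{cor:cost} for L-SVRG with $\eta\le\frac12$.
The same is true of Corollary \ref{cor:saga} throughout the range $\tau\le\sqrt n$.

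\section{Conclusion}
PVRSG does not need independent sampling.
With decoupled updates of a common frequency, dependence multiplies the condition number by the smaller of the mixing time and the mean time between dual updates, and for L-SVRG this factor is sharp.
For SAGA on a rapidly mixing chain, the hitting time takes the place of $n$ and remains additive.
We have not determined whether the factor $1+\tau H/n^2$ in Theorem \ref{thm:saga} is necessary, nor whether that theorem extends to non-uniform stationary distributions without splitting.

\appendix
\section{Proofs of Proposition and Lemmas}\label{app:lemmas}
Every iterate takes finitely many values, and $x^k\in\operatorname{dom}g$ for $k\ge1$.
All Lyapunov functions below therefore have finite expectation from $k=1$ on.
We use repeatedly that $2m\Phi(v)\le\norm{v'}^2$ for $v'\in\partial\Phi(v)$, and that $\Phi(v)\ge\frac m2\norm{v-x^\star}^2$.

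\begin{proof}[\textbf{Proof of Proposition \ref{prop:basic}}]
The optimality condition of the proximal step gives
\[
\tfrac12\norm{x^+-v}^2-\tfrac12\norm{x-v}^2\le\lambda g(v)-\lambda g(x^+)-\ip{\lambda\nabla F(x)+\xi}{x^+-v}-\tfrac12r^2 .
\]
Since $\lambda\nabla F(x)+\xi=\nabla\phi_I(x)-b_I+\bar b$, convexity of $\phi_I$ and smoothness of $\lambda F$ give
\begin{align*}
\ip{\lambda\nabla F(x)+\xi}{x-v}&\ge B_I+\ip{\bar b}{x-v}=B_I-\bar B+\lambda F(x)-\lambda F(v),\\
\ip{\lambda\nabla F(x)+\xi}{x^+-x}&\ge\lambda F(x^+)-\lambda F(x)-\tfrac\ell2r^2-r\norm\xi .
\end{align*}
Insert these and use $r\norm\xi-\frac{1-\ell}2r^2\le\norm\xi^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:kernel}}]
Let $A=A_\tau$ and $R=2A-\Pi$. Both are averaging matrices, and $P$, $\Pi$, $A$, $R$ commute. Define
\[
W=\tau A\sum_{j\ge0}(\tfrac34)^jR^j+2\tau\Pi,\qquad Z_0=(\tau-1)\sum_{j\ge0}2^{-j}(AR^j-\Pi),\qquad Z=PZ_0 .
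\]
Then $W/(6\tau)$ is an averaging matrix and the first part of \eqref{eq:drift} holds.
The definition of $A$ gives $(\tau-1)PA=\tau A-\Id$.
The matrix $T=\sum_j(\frac34)^jR^j$ satisfies $T=\Id+\frac34RT=\Id+\frac32AT-3\Pi$. Therefore
\[
\big(1-\tfrac1\tau\big)PW=\tau AT-T+2(\tau-1)\Pi=\big(1-\tfrac3{2\tau}\big)W-\Id+4\Pi .
\]
Dividing by $1-\frac1\tau\in[\frac12,1)$ proves the second part of \eqref{eq:drift}.

Next, $2^{-j}(AR^j-\Pi)=A(A^j-\Pi)$ and $(\tau-1)(\Id-P)A=\Id-A$.
Telescoping gives $(\Id-P)Z_0=\Id-\Pi$, so $Z-PZ=P-\Pi$.
Clearly $pZ_0=0$ and $|Z_0|\le W$.
Since $0\le(\tau-1)PA\le\tau A$, also $|Z|\le W$.
Finally, write $P=(1-\sigma)\Pi+\sigma P_1$ with an averaging matrix $P_1$.
Then $Z=\sigma P_1Z_0$, and we can take $K=P_1W/(6\tau)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:theta}}]
Conditioning on the first step gives
\begin{equation}\label{eq:hit}
H_i(j)=1+\textstyle\sum_{j'\ne i}P_{jj'}H_i(j').
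\end{equation}
Averaging over $j$ yields $H_i(i)=n$, so $H\ge n$.
Moreover, \eqref{eq:hit} says that $(\Id-P)H_i$ is the $i$th column of $-n(P-\Pi)$.
By \eqref{eq:poisson} and irreducibility, $H_i(j)=n/\theta_i-nZ_{ji}$, which is the stated identity.
Taking $j=i$ gives $1/\theta_i=1+Z_{ii}$, and so $H_i(j)=n(1+Z_{ii}-Z_{ji})\le13n\tau$.

The bound $\theta_i\ge n/H$ is immediate.
The stationary chain reaches $i$ within $t$ steps with probability at most $t/n$. Hence $n/\theta_i\ge\sum_{t=0}^{n-1}(1-t/n)\ge n/2$.

By the strong Markov property, the expected number of visits to $i$ at any $\tau$ consecutive times is at most $N_i$.
Thus $\tau A_{ji}\le N_i\sum_{t\ge0}e^{-t}\le2N_i$ for all $j$.
The construction of $Z$ gives $Z\le\tau\sum_{t\ge0}2^{-t}R^tA$.
It follows that $Z_{ii}\le4N_i$ and, as $N_i\ge1$, that $1/\theta_i\le5N_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:delay}}]
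The function $\Phi$ has a subgradient of norm at most $2r+\norm\xi$ at $x^+$, so $m\Phi(x^+)\le4r^2+\norm\xi^2$.
Together with \eqref{eq:descent}, this gives
\begin{equation}\label{eq:delay1}
(1+\tfrac m{16})\Phi(x^+)\le\Phi(x)-\tfrac14r^2+2\norm\xi^2 .
\end{equation}
Young's inequality gives
\begin{equation}\label{eq:delay2}
\norm{\delta_i^+}^2\le(1+\tfrac1{4\nu})(1-U_i)\norm{\delta_i}^2+5\nu\ell^2r^2 .
\end{equation}
For decoupled updates, condition on the entire index sequence and set $D=\max_i\E\norm{\delta_i}^2$ and $Y=\nu D$.
For SAGA, set
\[
D=\E\Big[\norm{\delta_I}^2+\tfrac1n\textstyle\sum_i\norm{\delta_i}^2\Big],\qquad Y=\E\textstyle\sum_i\big(1+\frac{H_i(s)}n\big)\norm{\delta_i}^2 .
\]
The weights in the last sum add up to at most $2H$, and \eqref{eq:hit} shows that $\E\sum_{i\ne I}(1+H_i(I)/n)\norm{\delta_i}^2=Y-D$.
In both cases we obtain, using \eqref{eq:delay2},
\[
\E\norm\xi^2\le4D,\qquad Y\le2\nu D,\qquad Y^+\le Y-\tfrac12D+10\nu^2\ell^2\,\E r^2 .
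\]
Since $180\nu^2\ell^2\le\frac14$, adding this to \eqref{eq:delay1} gives
\[
(1+\tfrac m{16})\E\Phi(x^+)+18Y^+\le\E\Phi(x)+18Y-D\le\E\Phi(x)+18(1-\tfrac1{36\nu})Y .
\]
As $m\le1/(27\nu)$, the quantity $(1+\frac m{16})\E\Phi(x)+18Y$ contracts by the factor $1-m/17$.
It bounds the primal and dual errors up to a problem-dependent constant.
\end{proof}

\section{Proofs of Theorems}\label{app:theorems}
In the first two proofs, $\nu\ell\le c$ and $c$ is chosen last. The constants $C$ and those hidden in $\lesssim$ do not depend on $c$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
\emph{Step 1: a moving reference point.}
Let $\alpha=\frac14\min\{\eta_{\min},1/\tau\}$. At the current iterate $x$, define
\[
M(v)=\tfrac1\alpha\Phi(v)+\tfrac12\norm{v-x}^2,\qquad z=\prox_{\Phi/\alpha}(x),\qquad E(v)=\alpha\big(M(v)-M(z)\big).
\]
Since $\alpha(x-z)\in\partial\Phi(z)$, convexity of $g$ and \eqref{eq:smooth} give
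\begin{equation}\label{eq:gap}
\begin{aligned}
E(v)&=\Phi(v)-\Phi(z)-\alpha\ip{x-z}{v-z}+\tfrac\alpha2\norm{v-z}^2\\
&\ge\tfrac1{2\ell}\textstyle\sum_ip_i\norm{\nabla\phi_i(v)-\nabla\phi_i(z)}^2+\tfrac\alpha2\norm{v-z}^2 .
\end{aligned}
\end{equation}
For the analysis only, we introduce a sequence with $w^1=x^1$.
Using a coin independent of everything else, let $w^+=z$ with probability $2\alpha$ and $w^+=w$ otherwise.
Expectations in this proof are conditional on $\cF^k$ and the earlier coins. Put
\[
\Psi=M(w)+(1+\tau)\Phi(x),\qquad\cE=E(w)+E(x),\qquad B_i(x,v,b)=\phi_i(x)-\phi_i(v)-\ip b{x-v}.
\]
We have $\E M(w^+)=M(w)-2E(w)$.
Moreover, $\Phi(v)-\Phi(x)\le E(v)-E(x)$ for every $v$, so $\E\Phi(w^+)-\Phi(x)\le E(w)-E(x)$.
Add \eqref{eq:basic} with $v=w^+$ to $\tau$ times \eqref{eq:descent}. With $B_i=B_i(x,w^+,b_i)$, this gives
\begin{equation}\label{eq:A1}
\E\Psi^+\le\Psi-\cE-\tfrac\tau2\E r^2-\E[B_I-\bar B]+(1+\tau)\E\norm\xi^2 .
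\end{equation}
From $2m\Phi(z)\le\alpha^2\norm{x-z}^2$ and \eqref{eq:gap} we get $M(z)\le(\frac1m+\frac1\alpha)E(x)$.
Since $(1+\tau)\Phi(x)\le M(x)$,
\begin{equation}\label{eq:A2}
\Psi\le2M(z)+\cE/\alpha\lesssim\cE/\min\{m,\alpha\}.
\end{equation}

\emph{Step 2: removing the bias.}
Let $D=\norm{x-w}+\norm{x-z}$, so that $\alpha D^2\lesssim\cE$ by \eqref{eq:gap}. Define
\[
a_i=\max\big\{\norm{\delta_i},\norm{\nabla\phi_i(x)-\nabla\phi_i(w)},\norm{\nabla\phi_i(x)-\nabla\phi_i(z)}\big\},\qquad\cC=\textstyle\sum_iZ_{si}B_i(x,w,b_i).
\]
By convexity, $|B_i(x,v,b_i)|\le2a_i\norm{x-v}$ for $v\in\{w,z\}$.
The Poisson equation in \eqref{eq:poisson} gives $\E[B_I-\bar B]=\E\sum_i(Z_{si}-Z_{Ii})B_i$. Hence
\[
\cC-\E\cC^+-\E[B_I-\bar B]=\E\sum_iZ_{si}\big(B_i(x,w,b_i)-B_i\big)+\E\sum_iZ_{Ii}\big(B_i-B_i(x^+,w^+,b_i^+)\big).
\]
The first difference on the right is at most $2a_iD$ in absolute value, and it vanishes unless $w$ is replaced.
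In the second, changing $b_i$ to $b_i^+$ costs at most $U_ia_iD$, and then changing $x$ to $x^+$ costs at most $a_ir+\frac\ell2r^2$.
By \eqref{eq:poisson} and Jensen's inequality, $\sum_i|Z_{ji}|a_i\le6\sigma\tau(Ka^2)_j^{1/2}$.
Using $\E[U_i\mid I]\le\hat\eta$, the right-hand side is therefore at most an absolute constant times
\[
\alpha\tau D\,(Ka^2)_s^{1/2}+\sigma\tau\hat\eta D\,(PKa^2)_s^{1/2}+\tau(\E r^2)^{1/2}(PKa^2)_s^{1/2}+\tau\ell\,\E r^2 .
\]
Also, $\E\norm\xi^2\le2((P+\Pi)a^2)_s$.
Let $Q=\frac15(\Id+P+\Pi+K+PK)$, which is an averaging matrix.
Young's inequality, $\alpha\tau\le1$ and $(\sigma\tau\hat\eta)^2/\alpha\le4\nu$ turn \eqref{eq:A1}, for small $c$, into
\begin{equation}\label{eq:A3}
\E[\Psi^+-\cC^+]\le\Psi-\cC-\tfrac12\cE-\tfrac\tau4\E r^2+C\nu\,(Qa^2)_s .
\end{equation}

\emph{Step 3: passing from the chain to its stationary average.}
Let $\cA=(WQa^2)_s$.
The point $z$ is a non-expansive function of $x$, and $w^+\in\{w,z\}$, so $a_i^+\le a_i+2\ell r$.
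Thus $(a_i^+)^2\le(1+\frac1{4\tau})a_i^2+20\tau\ell^2r^2$, and \eqref{eq:drift} gives
\begin{equation}\label{eq:A4}
\E\cA^+\le(1-\tfrac1{4\tau})\cA-(Qa^2)_s+9\overline{a^2}+C\tau^2\ell^2\,\E r^2 .
\end{equation}
Since $|Z|\le W$ and $Q\ge\frac15\Id$, we also have
\begin{equation}\label{eq:A5}
|\cC|\le2(Wa)_s\norm{x-w}\le\tfrac14\norm{x-w}^2+24\tau(Wa^2)_s\le\tfrac12\Psi+120\tau\cA .
\end{equation}

\emph{Step 4: the dual variables.}
Let
\[
e_i=\norm{b_i-\nabla\phi_i(w)},\qquad h_i=\norm{\nabla\phi_i(x)-\nabla\phi_i(z)}+\norm{\nabla\phi_i(w)-\nabla\phi_i(z)},\qquad\cD=\textstyle\sum_i\frac{p_i}{\eta_i}e_i^2 .
\]
Then $a_i\le e_i+h_i$, and $\overline{h^2}\le4\ell\cE$ by \eqref{eq:gap}.
If $U_i=1$, then $e_i^+\le h_i$.
Otherwise $e_i^+=e_i$, except that $e_i^+\le e_i+h_i$ when $w$ is replaced. Therefore
\[
\E(e_i^+)^2\le\eta_ih_i^2+(1-\eta_i)\big((1+2\alpha)e_i^2+4\alpha h_i^2\big)\le(1-\tfrac{\eta_i}2)e_i^2+2\eta_ih_i^2,
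\]
and we obtain
\begin{equation}\label{eq:A6}
\E\cD^+\le\cD-\tfrac12\overline{e^2}+8\ell\cE,\qquad\overline{a^2}\le2\overline{e^2}+8\ell\cE,\qquad\overline{e^2}\ge\eta_{\min}\cD .
\end{equation}

\emph{Step 5: contraction.}
Fix an absolute constant $C_1\ge120$ that exceeds the constant in \eqref{eq:A3}, and let
\[
V=\Psi-\cC+C_1\nu(\cA+38\cD).
\]
Combine \eqref{eq:A3}, \eqref{eq:A4} and \eqref{eq:A6}.
The remaining positive terms are $CC_1\nu\ell\,\cE$ and $CC_1\nu\tau^2\ell^2\E r^2\le CC_1c^2\tau\E r^2$, and both are absorbed for small $c$. Thus
\[
\E V^+\le V-\tfrac14\cE-C_1\nu\big(\tfrac1{4\tau}\cA+\eta_{\min}\cD\big).
\]
By \eqref{eq:A5},
\[
\tfrac12\Psi+38C_1\nu\cD\le V\le\tfrac32\Psi+C_1\nu(2\cA+38\cD).
\]
Since $m\le\ell\le1/\tau$, the upper bound and \eqref{eq:A2} give $\E V^+\le(1-c'\min\{m,\eta_{\min}\})V$.
The lower bound controls $\Phi(x)$, $\Phi(w)$ and every $e_i^2$, and hence the primal and dual errors.
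\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:saga}}]
Let $\chi=1+\tau H/n^2$.
If $\nu=H$, the claim follows from Lemma \ref{lem:delay}.
The same holds if $n<8$, because then $H\lesssim\tau$ by Lemma \ref{lem:theta}.
We may therefore assume that $\nu=\tau\chi$ and $n\ge8$. In this proof, put
\[
\alpha=\tfrac1n,\qquad\beta=\tfrac n{4H},\qquad\theta_0=1,\qquad\phi_0=n\lambda g,\qquad\rho_0=\min\{m,1/H\}.
\]
Then $\sum_{i=0}^n\phi_i=n\Phi$, $1+\tau\alpha\le\chi$, and $4\beta\le\theta_i\le2$ for $i=0,\dots,n$.

\emph{Step 1: a lower model.}
For $i\ge1$, let $\psi_i$ be the tangent of $\phi_i$ at the point where $y_i$ was evaluated. Its slope is $b_i$.
For the analysis only, we also keep an affine minorant $\psi_0$ of $\phi_0$ with slope $b_0$, arbitrary at $k=0$.
With sums over $i=0,\dots,n$, let
\[
G_i=\phi_i-\psi_i\ge0,\qquad\Gamma=\textstyle\sum_i\theta_iG_i,\qquad\psi=\sum_i\psi_i,\qquad S=\sum_ib_i,\qquad u=x+S .
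\]
The primal update is $x^+=\prox_{\alpha G_0}(x-\delta_I-\alpha S)$. That is,
\[
x^+=x-\alpha S-\Delta,\qquad\Delta=\delta_I+\alpha\delta_0,\qquad\delta_0\in\partial G_0(x^+).
\]
Define the affine functions
\[
t_I(v)=G_I(x)+\ip{\delta_I}{v-x},\qquad t_0(v)=\alpha\big(G_0(x^+)+\ip{\delta_0}{v-x^+}\big)\le\alpha G_0(v).
\]
The dual update is $\psi_I^+=\psi_I+t_I$. We set $\psi_0^+=\psi_0+t_0$, which is again a minorant of $\phi_0$.
Then $S^+=S+\Delta$ and $u^+=u-\alpha S$.

\emph{Step 2: a pathwise Lyapunov inequality.}
Define
\[
w=\prox_{\Gamma/4}\big(x+(\tfrac12-\alpha)S\big),\qquad\zeta=4\big(x+(\tfrac12-\alpha)S-w\big)\in\partial\Gamma(w),
\]
so that $x^+-w=\frac14\zeta-\frac12S-\Delta$. Let
\begin{align*}
\Psi_1&=\Gamma(w)+\tfrac18\norm\zeta^2+\tfrac12\norm S^2+\alpha\ip\zeta S,\\
\Psi_2&=\psi(x)+\tfrac12\norm S^2=n\Phi(w)-\textstyle\sum_{i\ge0}G_i(w)+\tfrac14\ip\zeta S+\alpha\norm S^2,\\
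\Psi_3&=\tfrac12\norm{u-x^\star}^2,\qquad\qquad\Psi=\Psi_1+\beta\Psi_2+\beta^2\Psi_3 .
\end{align*}
For every $v$ we have $\Psi_1\le\Gamma(v)+2\norm{x+\frac12S-v}^2+\frac12\norm S^2$.
To see this, add $\Gamma(v)\ge\Gamma(w)+\ip\zeta{v-w}$ and $2\norm{v'}^2\ge\ip\zeta{v'}-\frac18\norm\zeta^2$ with $v'=x+\frac12S-v$.
Apply this bound at the next iteration with $v=w$.
As $x^++\frac12S^+-w=\frac14\zeta-\frac12\Delta$, expanding the squares gives
\[
\Psi_1^+-\Psi_1\le\Gamma^+(w)-\Gamma(w)-2\ip\Delta{x^+-w}-\norm\Delta^2-\alpha\ip\zeta S .
\]
Direct expansion, together with $\psi(x^\star)\le0$ and $\psi(u)=\Psi_2+\frac12\norm S^2$, gives
\begin{align*}
\Psi_2^+-\Psi_2&=t_0(x^+)+t_I(x^+)-\alpha\norm S^2+\tfrac12\norm\Delta^2,\\
\Psi_3^+-\Psi_3&=-\alpha\big(\psi(u)-\psi(x^\star)\big)+\tfrac{\alpha^2}2\norm S^2\le-\alpha\Psi_2 .
\end{align*}
For a function $h$, write
\[
\Theta_i[h](v,w)=(2-\beta)h(v)-(2-\theta_i)h(w)=(2-\beta)\big(h(v)-h(w)\big)+(\theta_i-\beta)h(w).
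\]
Since $\Gamma^+=\Gamma-t_0-\theta_It_I$ and $t_0+t_I$ has slope $\Delta$, the three estimates add up to
\[
\Psi^+-\Psi\le-\sum_{i\in\{0,I\}}\Theta_i[t_i](x^+,w)-(1-\tfrac\beta2)\norm\Delta^2-\alpha\ip\zeta S-\alpha\beta\norm S^2-\alpha\beta^2\Psi_2 .
\]
We have $\Theta_0[t_0](x^+,w)\ge\alpha\Theta_0[G_0](x^+,w)$, because $t_0\le\alpha G_0$ with equality at $x^+$.
Introduce the sampling error and a Bregman gap,
\[
\cR=\alpha\sum_{i\ge1}\theta_i\Theta_i[G_i](x^+,w)-\Theta_I[t_I](x^+,w),\qquad\cB=\Gamma(x^+)-\Gamma(w)-\ip\zeta{x^+-w}\ge0 .
\]
Then
\[
-\sum_{i\in\{0,I\}}\Theta_i[t_i](x^+,w)\le\cR-\alpha(2-\beta)\big(\cB+\ip\zeta{x^+-w}\big)-\alpha\sum_{i\ge0}\theta_i(\theta_i-\beta)G_i(w).
\]
Substituting this and the expressions for $x^+-w$ and $\Psi_2$, we arrive at
\begin{align*}
\Psi^+-\Psi\le{}&\cR-\alpha(2-\beta)\cB-\beta^2\Phi(w)-\alpha\textstyle\sum_{i\ge0}(\theta_i^2-\theta_i\beta-\beta^2)G_i(w)\\
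&-\alpha(1-\tfrac\beta2)\big(\tfrac12\norm\zeta^2-2\ip\zeta\Delta+n\norm\Delta^2\big)-\alpha(\tfrac\beta2+\tfrac{\beta^2}4)\ip\zeta S-\alpha\beta\norm S^2 .
\end{align*}
For $n\ge8$, the quadratic form in $(\zeta,\Delta)$ is at least $\frac14\norm\zeta^2+\frac n2\norm\Delta^2$.
The term with $\ip\zeta S$ is at most $\frac{\alpha\beta}2(\norm\zeta^2+\norm S^2)$.
Since $\beta\le\frac14$ and $\beta\le\theta_i/4$, we conclude that
\begin{equation}\label{eq:B1}
\begin{gathered}
\Psi^+\le\Psi+\cR-\tfrac1{16}\cE,\\
\cE:=\alpha\Big(\textstyle\sum_{i\ge0}\theta_i^2G_i(w)+\cB+\norm\zeta^2+\beta\norm S^2\Big)+\norm\Delta^2+\beta^2\Phi(w).
\end{gathered}
\end{equation}
For later use, write $\Psi=\sum_{i\ge0}(\theta_i-\beta)G_i(w)+\cQ$, where
\[
\cQ=\tfrac18\norm\zeta^2+(\tfrac12+\alpha\beta)\norm S^2+(\alpha+\tfrac\beta4)\ip\zeta S+\beta n\Phi(w)+\tfrac{\beta^2}2\norm{u-x^\star}^2 .
\]
Using $\alpha+\frac\beta4\le\frac14$, $1/H=4\alpha\beta$ and $u-w=\frac14\zeta+(\frac12+\alpha)S$, we get
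\begin{equation}\label{eq:B2}
\norm\zeta^2+\norm S^2+\beta^2\norm{u-x^\star}^2\lesssim\cQ\lesssim\cE/\rho_0 .
\end{equation}

\emph{Step 3: first visits in a window.}
It remains to control $\cR$, which we sum over the window $j=k,\dots,k+\tau-1$.
Quantities without a time index refer to time $k$, expectations are unconditional, and $s'=I^{k+\tau-1}$.
For $i\ge1$, let
\[
a_i=\max\big\{\norm{\delta_i},\norm{\nabla\phi_i(x)-\nabla\phi_i(w)}\big\},\qquad q_i=\theta_ia_i,\qquad\cA=(Wq^2)_s .
\]
Let $X_0$ be the sum of $a_i$ over the distinct indices sampled in the window, and let $X=X_0+\tau\bar q+(Wq)_{s'}$. We claim that
\begin{equation}\label{eq:B3}
\E X^2\lesssim\tau\,\E\cA .
\end{equation}
From \eqref{eq:drift} and $(1-\frac1\tau)^{2\tau}\ge\frac1{16}$ we have
\begin{equation}\label{eq:B4}
2\tau\Pi\le W,\qquad P^\tau W\le\tfrac23W+8\tau\Pi,\qquad\textstyle\sum_{t=1}^{2\tau}P^t\le16W .
\end{equation}
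The first two bounds and the Cauchy--Schwarz inequality handle $\tau\bar q$ and $(Wq)_{s'}$.

For $X_0$ we use Garsia's argument.
If $j$ is the first time in the window at which $I^j$ occurs, set
\[
o_j=a_{I^j},\qquad Y_j=q_{I^j}\cdot\#\{0\le t<\tau:I^{j+t}=I^j\},
\]
and otherwise set $o_j=Y_j=0$.
Then $X_0=\sum_jo_j$, and $o_j\le5\,\E[Y_j\mid\cF^{j+1}]$ by Lemma \ref{lem:theta}.
Different first visits concern different indices, so $\sum_jY_j\le Y:=\sum_{j=k}^{k+2\tau-1}q_{I^j}$. Hence
\[
\E X_0^2\le2\sum_{j\le j'}\E[o_jo_{j'}]\le10\sum_{j\le j'}\E[o_jY_{j'}]\le10\,\E[X_0Y].
\]
By Cauchy--Schwarz, $\E X_0^2\le100\,\E Y^2\le200\tau\,\E\sum_{t=1}^{2\tau}(P^tq^2)_s$. The last bound in \eqref{eq:B4} now proves \eqref{eq:B3}.

\emph{Step 4: movement in a window.}
Let $r_x$ be the maximum of $\norm{x^j-x}$ over $k\le j\le k+\tau$.
Let $\hat r$ be the larger of $r_x$ and the corresponding maximum of $\norm{w^j-w}$.
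For such $j$ and for $i\ge1$, either $\psi_i^j=\psi_i$, or $\psi_i^j$ is the tangent at a point within distance $\hat r$ of $x$. Therefore
\begin{equation}\label{eq:B5}
\norm{\nabla G_i^j(v)}\le2a_i+2\ell\hat r,\qquad a_i^{k+\tau}\le a_i+2\ell\hat r,\qquad\Sigma:=\sum_{j=k}^{k+\tau-1}\norm{\delta^j_{I^j}}\le X_0+2\tau\ell\hat r,
\end{equation}
where $v$ is any point within distance $\hat r$ of $x$ or of $w$.

Let $\zeta_0=\zeta-\sum_{i\ge1}\theta_i\nabla G_i(w)\in\partial G_0(w)$ and $\tilde G(v)=G_0(v)-G_0(w)-\ip{\zeta_0}{v-w}\ge0$.
Then $\norm{\zeta_0}\le\norm\zeta+2n\bar q$ and, by \eqref{eq:smooth},
\begin{equation}\label{eq:B6}
\cB\ge\tilde G(x^+)+\tfrac1{2\ell}\textstyle\sum_{i\ge1}\theta_i\norm{\nabla\phi_i(x^+)-\nabla\phi_i(w)}^2 .
\end{equation}
Throughout the window,
\[
x^{j+1}=\prox_{\alpha\tilde G}(x^j-e^j),\qquad e^j=\delta^j_{I^j}+\alpha\Big(S+\zeta_0+\textstyle\sum_{k\le j'<j}\delta^{j'}_{I^{j'}}\Big).
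\]
The proximal optimality condition and $\tilde G\ge0$ give
\[
\norm{x^{j+1}-x^+}^2\le\big(\norm{x^j-x^+}+\norm{e^j}\big)^2+2\alpha\cB .
\]
Induction from $j=k+1$, together with $\norm{x^+-x}\le\norm\Delta+\alpha\norm S$, yields
\[
r_x\le\norm\Delta+\alpha\norm S+\sqrt{2\tau\alpha\cB}+\tau\alpha(\norm S+\norm\zeta)+2\tau\bar q+(1+\tau\alpha)\Sigma .
\]
Next, $u^{j+1}-u=(1-\alpha)(u^j-u)+\alpha(x^j-x)-\alpha S$.
Thus $\norm{u^j-u}\le r_x+\tau\alpha\norm S$ and $\norm{S^j-S}\le2r_x+\tau\alpha\norm S$.
The point $w^j$ is the proximal point of the fixed function $\frac14\sum_{i\ge0}\theta_i\phi_i$ at
\[
x^j+(\tfrac34-\alpha)S^j+\tfrac14\textstyle\sum_{i\ge1}(\theta_i-1)b_i^j ,
\]
so $\norm{w^j-w}\le3r_x+\tau\alpha\norm S+\Sigma$.

Since $\tau\alpha/\beta\le4\chi$, we have $(\tau\alpha)^2(\norm S^2+\norm\zeta^2)\lesssim\nu\cE$.
Altogether, $\hat r\lesssim\sqrt{\nu\cE}+\chi X+\nu\ell\hat r$. For small $c$ the last term is absorbed, and
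\begin{equation}\label{eq:B7}
\hat r\lesssim\sqrt{\nu\cE}+\chi X .
\end{equation}

\emph{Step 5: the sampling error.}
In this step, sums over $i$ run over $1,\dots,n$ and sums over $j$ run over the window. Let
\[
\cC=\textstyle\sum_i\theta_iZ_{si}\,\Theta_i[G_i](x,w),\qquad c_i^j=\Theta_i[G_i^j](x,w).
\]
In $c_i^j$ the memory is that of time $j$, while the two points are frozen at time $k$.
Freezing the points in $\cR^j$ and in $\cC^{k+\tau}$ by means of \eqref{eq:B5} gives
\begin{align*}
\cR^j&\le\textstyle\sum_i\big(\alpha\theta_ic_i^j+c_i^{j+1}-c_i^j\big)+C\hat r\big(\bar q+\ell\hat r+\norm{\delta^j_{I^j}}\big),\\
\cC^{k+\tau}&\ge\textstyle\sum_i\theta_iZ_{s'i}\,c_i^{k+\tau}-C\hat r\big((Wq)_{s'}+\tau\ell\hat r\big).
\end{align*}
With the identity in Lemma \ref{lem:theta}, it follows that
\[
\sum_j\cR^j-\cC^{k+\tau}+\cC\le\alpha\sum_i\theta_i\Big[\sum_jc_i^j+H_i(s')c_i^{k+\tau}-H_i(s)c_i^k\Big]+C(\hat rX+\tau\ell\hat r^2).
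\]
Let $T_i=\min\{t\ge1:I^{k+t-1}=i\}$. For $j<k+T_i$ we have $c_i^j=c_i^k$.
For $k+T_i\le j\le k+\tau$ we have $c_i^j\le2G_i^j(x)\le\ell\hat r^2$, since $\theta_i\le2$ and $G_i^j\ge0$.
The square bracket is thus at most
\[
c_i^k\big(\min\{T_i,\tau\}+\mathbf1_{T_i>\tau}H_i(s')-H_i(s)\big)+\mathbf1_{T_i\le\tau}\big(\tau+H_i(s')\big)\ell\hat r^2 .
\]
The first term has zero mean given $\cF^k$, by the Markov property.
At most $\min\{n,\tau\}$ indices have $T_i\le\tau$, and $\alpha\theta_iH_i(s')\le1+2W_{s'i}$.
Hence the second terms, weighted by $\alpha\theta_i$, sum to at most $15\tau\ell\hat r^2$.

By \eqref{eq:B7} and Young's inequality, $\hat rX+\tau\ell\hat r^2\lesssim\sqrt c\,\tau\cE+\chi X^2/\sqrt c$. With \eqref{eq:B3}, we obtain
\begin{equation}\label{eq:B8}
\E\Big[\sum_j\cR^j-\cC^{k+\tau}+\cC\Big]\lesssim\sqrt c\,\tau\,\E\cE+\frac\nu{\sqrt c}\,\E\cA .
\end{equation}

\emph{Step 6: decay of $\cA$.}
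For $i\ge1$ the function $G_i$ is non-negative and $\ell$-smooth, so $\norm{\nabla G_i(w)}^2\le2\ell G_i(w)$. Moreover,
\[
a_i\le\norm{\nabla G_i(w)}+\norm{\nabla\phi_i(x^+)-\nabla\phi_i(w)}+\ell\norm{x^+-x},\qquad\norm{x^+-x}^2\lesssim\chi\cE .
\]
Together with \eqref{eq:B6} and $\ell\chi\le1$, this gives $\overline{q^2}\lesssim\ell\cE$.
By \eqref{eq:B5}, $(q_i^{k+\tau})^2\le\frac98q_i^2+C\ell^2\hat r^2$.
Using \eqref{eq:B4}, and then \eqref{eq:B7} and \eqref{eq:B3}, we get for small $c$
\begin{equation}\label{eq:B9}
\E\cA^{k+\tau}\le\tfrac34\E\cA+9\tau\,\E\overline{q^2}+C\tau\ell^2\,\E\hat r^2\le\tfrac45\E\cA+C\tau\ell\,\E\cE .
\end{equation}

\emph{Step 7: contraction.}
Let $V=\Psi-\cC+\Lambda\cA$ with $\Lambda=C_1\nu/\sqrt c$.
Choose the absolute constant $C_1$ large and then $c$ small.
As $\Lambda\ell\le C_1\sqrt c$, the estimates \eqref{eq:B1}, \eqref{eq:B8} and \eqref{eq:B9} give, for every $k\ge0$,
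\begin{equation}\label{eq:B10}
\E V^{k+\tau}\le\E V^k-\tfrac1{16}\sum_{j=k}^{k+\tau-1}\E\cE^j+\tfrac\tau{64}\E\cE^k-\tfrac\Lambda{10}\E\cA^k .
\end{equation}
By Lemma \ref{lem:theta},
\[
\Psi-\cC=\cQ+(1-\beta)G_0(w)+\alpha\sum_{i\ge1}\theta_iH_i(s)(\theta_i-\beta)G_i(w)-(2-\beta)\sum_{i\ge1}\theta_iZ_{si}\big(G_i(x)-G_i(w)\big).
\]
The sum of the two middle terms lies between $0$ and $H\cE$.
By convexity and \eqref{eq:B2}, the last term is at most $4(Wq)_s\norm{x-w}\le\frac12\cQ+C\tau\cA$ in absolute value. Hence
\begin{equation}\label{eq:B11}
\tfrac12(\cQ+\Lambda\cA)\le V\lesssim\cE/\rho_0+\Lambda\cA .
\end{equation}
Let $\rho=c'\rho_0$ and $\omega=(1-\rho)^{-1}$.
Since $\tau\rho_0\le\tau\ell\le1$, a small $c'$ ensures that $\omega^\tau\le2$ and $2\tau\rho V\le\frac\tau{64}\cE+\frac\Lambda{10}\cA$.

Multiply \eqref{eq:B10} by $\omega^k$ and sum over $0\le k\le k_1$, where $k_1\ge\tau$.
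Each $j\in[\tau,k_1]$ lies in $\tau$ windows, each of weight at least $\omega^j/2$.
Using $V\ge0$ and $\omega^{-\tau}\ge1-\tau\rho$, we find
\[
\tau\rho\sum_{k=\tau}^{k_1}\omega^k\E V^k\le\sum_{k=\tau}^{k_1}\omega^k\,\E\big[\tfrac\tau{64}\cE^k+\tfrac\Lambda{10}\cA^k-\tau\rho V^k\big]\le2\sum_{k<\tau}\E[V^k+\tau\cE^k].
\]
The right-hand side is finite and independent of $k_1$, so $\E V^k\in\cO((1-\rho)^k)$.
By \eqref{eq:B11}, \eqref{eq:B2} and $\cA\ge2\tau\overline{q^2}$, the function $V$ controls $\norm{x-x^\star}^2$ and every $\norm{\delta_i}^2$ with $i\ge1$. This proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Here $\ell=\lambda L$.
For $f_i=0$ and $g(x)=\frac\mu2x^2$ we have $x^k=(1+m)^{-k}x^0$, so $\rho\le2m=2\ell/\kappa$.

Now replace $f_1$ by $\frac L2x^2$, and take $y_1^0\ne0$ and $I^{-1}\ne1$.
If $y_1$ has not been updated before iteration $k$ and $I^k\ne1$, then $(1+m)x^{k+1}-x^k=-\lambda y_1^0/n$.
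On this event, $(x^k)^2+(x^{k+1})^2$ is bounded away from zero.
Its probability is at least $\frac12(1-\eta)^k$ for L-SVRG and equals $(1-\gamma/n)^{k+1}$ for SAGA.
Hence $\rho\le\eta$ and $\rho\le1/H$, respectively. It remains to bound $\ell$.

\emph{L-SVRG.}
Let $J$ be a set of $\lfloor n/2\rfloor$ indices. Take $g=0$, $f_i(x)=\frac L2x^2$ for $i\in J$, and $f_i=0$ otherwise.
Then $F$ is $L/3$-strongly convex.
Let $k_1<k_2<\dots$ be the iterations with a dual update and let $w_j=x^{k_j}$.
Put $k_0=-1$ and initialize the dual variables at $w_0=1$.
The assumed convergence implies $\sum_j\E w_j^2<\infty$.

Condition on the history up to and including iteration $k_j$, and let $\tilde x^t$ be the value that $x^{k_j+1+t}$ would take without further dual updates.
Then $w_{j+1}=\tilde x^t$ with probability $\eta(1-\eta)^t$, independently of the indices.
Each step with an index outside $J$ moves $\tilde x$ by $-\ell|J|w_j/n$.
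Let $t_0=\lfloor\min\{\gamma^{-1},\eta^{-1}\}\rfloor$, so that $(1-\gamma)^{t_0}$ and $(1-\eta)^{t_0}$ are at least $\frac14$.
If the indices of steps $t,\dots,t+t_0-1$ all lie outside $J$, then
\begin{equation}\label{eq:C1}
(\tilde x^t)^2+(\tilde x^{t+t_0})^2\ge\tfrac1{18}(\ell t_0w_j)^2 .
\end{equation}

Suppose first that $\eta\le\gamma$.
Whatever the state of the chain, the event behind \eqref{eq:C1} has probability at least $\frac18(1-(1-\gamma)^{t+1})$.
The average of this bound with the weights $\eta(1-\eta)^t$ is at least $\frac1{16}$.
Shifting $t$ by $t_0$ changes the weights by a factor of at most $4$, so $\E w_{j+1}^2\gtrsim(\ell t_0)^2\,\E w_j^2$.

Suppose next that $\eta>\gamma$.
Start the chain outside $J$, and let $\Omega_j$ be the event that it has not been redrawn up to and including iteration $k_j$.
For $t<2t_0$, the probability that $k_{j+1}=k_j+1+t$ with no redraw up to that iteration is $\eta(1-\eta)^t(1-\gamma)^{t+1}\gtrsim1/t_0$.
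Summing \eqref{eq:C1} over $t<t_0$ along the path without redraws gives $\E[w_{j+1}^2\mathbf1_{\Omega_{j+1}}]\gtrsim(\ell t_0)^2\,\E[w_j^2\mathbf1_{\Omega_j}]$.

In both cases, summability forces $\ell t_0\lesssim1$. Therefore $\rho^{-1}\ge\kappa/(2\ell)\gtrsim\kappa\min\{\tau,\eta^{-1}\}$.

\emph{SAGA.}
If $\kappa<n$, then $\tau\kappa\lesssim H$ and there is nothing more to prove.
Otherwise take $g=0$, $f_1(x)=\frac L2x^2$ and $f_i=0$ for $i\ge2$, so that $F$ is $\mu$-strongly convex. Let $x^0=1$ and $y^0=0$.
Let $k_0<k_1<\dots$ be the iterations with $I^k=1$, and set
\[
Y_j=b_1^{k_j+1}=\ell x^{k_j},\qquad Y_{-1}=0,\qquad u_j=x^{k_j+1}+Y_j,\qquad T_j=k_{j+1}-k_j .
\]
In every iteration, $x+b_1$ changes by $-b_1/n$. This gives
\[
u_0=1,\qquad u_{j+1}=u_j-\tfrac1nT_jY_j,\qquad u_j=Y_j/\ell+(1-\tfrac1n)Y_{j-1}.
\]
The return times $T_j$ are i.i.d.\ with mean $n$, and $T_j$ is independent of $(u_j,Y_j)$.
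The chain leaves state $1$ with probability at least $\gamma/2$ and then needs $n/\gamma$ steps on average to return, so $\E T_j^2\ge n^2/(2\gamma)$. Hence
\[
\E u_{j+1}^2-\E u_j^2\ge-2\,\E[u_jY_j]+\tfrac1{2\gamma}\E Y_j^2 .
\]
The assumed convergence implies $\sum_j\E Y_j^2<\infty$ and $\E u_j^2\to0$. Summing over $j$ gives
\[
-1\ge\Big(\frac1{2\gamma}-\frac2\ell-2\Big)\sum_j\E Y_j^2 .
\]
As $\gamma\le\frac18$, this forces $\ell<8\gamma$, and so $\rho^{-1}\ge\kappa/(2\ell)\gtrsim\tau\kappa$.
\end{proof}

\section{Proofs of Corollaries}\label{app:cor}
In each case we take the largest step-size allowed by the result that is invoked.

\begin{proof}[\textbf{Proof of Corollary \ref{cor:iid}}]
Here $\sigma=0$ and $\tau=2$, so Theorem \ref{thm:main} applies with $\hat\eta=1$ and $\nu=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lsvrg}}]
If $\eta\tau\le1$, Theorem \ref{thm:main} applies with $\nu\le\tau+\tau^2\eta\le2\tau$.
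Otherwise Lemma \ref{lem:delay} applies with $\nu=1/\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:saga}}]
The hypothesis gives $\nu\lesssim\tau$ in Theorem \ref{thm:saga}.
If $\tau\le\sqrt n$, then $\tau H\le13n\tau^2\le13n^2$ by Lemma \ref{lem:theta}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:cost}}]
The cost factor is $(1+n\eta)(\eta^{-1}+\kappa\min\{\tau,\eta^{-1}\})$.
It is at least $n+\kappa\min\{\tau,n\}$ for every $\eta$, and it equals twice this number for $\eta=1/n$.
\end{proof}

\end{document}
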